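# A dimension count for single module data-informativity in structured linear systems and dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct prediction error method can recover one module of a linear dynamic network even when the data do not determine the rest of the predictor model. Van den Hof et al. formulated conditions for this, for structured open-loop systems and for networks, in which only the input of the target module and a disconnecting set need excitation. In this paper both cases are handled by one dimension count: a wrong target module would impose one linear relation too many on the node signals. As in the original work, the model set contains the true predictor model, whose noise is an innovation. No nodes are eliminated and no independent parametrization is needed. The open-loop theorem is obtained in full. The network theorem is false as printed, as a four-node example shows, because its proof tacitly takes the innovation to be uncorrelated with the external signals that are excluded from excitation. We prove it under a compatibility condition that is weaker than this tacit assumption. We also prove it without any such condition when excitation is measured after removing the innovation and the excluded signals jointly.

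## 1 Introduction

Many engineering systems are modeled as networks of signals connected by linear dynamic modules, and often only one of these modules has to be identified. Prediction error methods for this task were introduced in [2], and the choice of predictor inputs was studied in [3]. When disturbances are correlated, the local direct method [4] embeds the target module in a predictor model with several inputs and outputs.

Any such method needs sufficiently informative data. The classical requirement is a positive definite spectrum of all signals that enter the predictor [5]. Network versions have been given in terms of paths [6] and ranks [7], and recently for partially measured networks [8]. A parallel line of work concerns identifiability. For a single module it is characterized by a rank test [9], which can be expressed through disconnecting sets [10]. Both lines use the relation between generic ranks and vertex disjoint paths [11], [12].

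Van den Hof, Shi, Fonken, Ramaswamy, Hjalmarsson and Dankers [1] connected the two lines. Their main result says that it is enough to excite the input of the target module and a set of nodes that disconnects it from the other predictor inputs. It is stated for open-loop systems in [1, Theorem 4] and for networks in [1, Theorem 8]. Their proof, the only one we know of, eliminates nodes, solves for the inputs behind the disconnecting set, substitutes the solution into the predictor, and reparametrizes the resulting model error.

The question in this paper is whether these steps are needed. We show that it suffices to count the network equations behind the disconnecting set, without solving them.

One qualification is unavoidable. **Theorem 8 of [1] does not hold as printed**, so we prove a corrected statement. It contains the open-loop theorem in full, and the network theorem in every case in which the original proof is valid. It also contains, without an extra assumption, the network theorem with the excitation condition as it is explained in words in [1].

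Section 2 shows the idea in an example, and Section 3 gives the setup. The result is stated in Section 4 and interpreted in terms of paths in Section 5. Section 6 contains the counterexample, and Section 7 compares the proofs. The proof of the theorem is in the Appendix. It uses no result of [1].

## 2 A motivating example

Take the open-loop example of [1, Section 6], with the inputs renamed $w_k$. An output $y_j=\sum_{k=1}^4G_{jk}w_k+v_j$ has inputs generated by

$$
\begin{aligned}
w_1&=x_1, & w_2&=P_{21}w_1+P_{23}w_3+x_2,\\
w_4&=x_4, & w_3&=P_{32}w_2+P_{34}w_4+x_3 .
\end{aligned}
$$

The target is $G_{j1}$, and $w_2$ disconnects $w_1$ from $w_3,w_4$. Disregard the contributions of $x_3$ and $x_4$. If a model with errors $\Delta G_{jk}$ predicts as well as the true system, then

$$
\sum_{k=1}^4\Delta G_{jk}w_k=0,\qquad w_3-P_{32}w_2-P_{34}w_4=0,\qquad w_4=0 .
$$

For $\Delta G_{j1}\neq0$ these are three independent relations among four signals, so only one degree of freedom remains. But exciting $x_1$ and $x_2$ gives $(w_1,w_2)$ two degrees of freedom. Hence $\Delta G_{j1}=0$. The general proof is the same count.

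## 3 The modeling setup

### 3.1 Network and predictor model

Node signals $w$ are generated from external signals $x$ by

$$
w=G^0(q)w+X^0(q)x, \tag{1}
$$

where $q$ is the shift operator, $G^0$ and $X^0$ are rational, and $\det(I-G^0)\not\equiv0$. The graph has a link $w_\ell\to w_k$ when $G^0_{k\ell}\ne0$ and a link $x_\ell\to w_k$ when $X^0_{k\ell}\neq0$. For an index set $\mathcal A$, the corresponding subvector of $w$ is $w_{\mathcal A}$.

The predicted outputs satisfy

$$
y=\bar G^0(q)w_{\mathcal D}+\bar H^0(q)\xi+\bar T^0(q)u, \tag{2}
$$

where $u$ is a measured subvector of $x$. This covers both situations of [1].

- *Network situation.* Here $x=(u,e)$ with $e$ white noise, $X^0=[\,I\ \ H^0\,]$, and $G^0$ is strictly proper. The outputs $y=w_{\mathcal Y}$ are node signals, and $\xi$ is denoted by $\xi_{\mathcal Y}$ in [1].
- *Open-loop situation.* Here (1) generates the inputs $w_{\mathcal D}=w$ of a system with output $y$. The noise $\xi$ is uncorrelated with $x$ and $w$, and the last term of (2) is absent.

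A model $M(q,\theta)=[\,\bar G\ \ \bar H\ \ \bar T\,]$ has prediction error and cost

$$
\varepsilon(\theta)=\bar H^{-1}\big[y-\bar Gw_{\mathcal D}-\bar Tu\big],\qquad
V(\theta)=\bar{\mathbb E}\,\varepsilon^TQ\,\varepsilon , \tag{3}
$$

where $Q\succ0$ and $\bar{\mathbb E}=\lim_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E$. Throughout we make the usual assumptions of the direct method, which also underlie [1].

- **(A1)** The signals are jointly quasi-stationary.
- **(A2)** Each model is rational, proper and stable, with $\bar H$ monic and stably invertible. The model set contains $M^0=[\,\bar G^0\ \ \bar H^0\ \ \bar T^0\,]$.
- **(A3)** The noise $\xi$ is an innovation. That is, it is white and uncorrelated with $u$, and $\xi(t)$ is uncorrelated with $w_{\mathcal D}(s)$ for $s<t$ and with every $w_k(t)$ from which some model has direct feedthrough.

The target is $\bar G^0_{ji}$, the transfer from $w_i$ to $y_j$. Conditions under which it equals the network module $G^0_{ji}$ are a separate matter, treated in [3], [4].

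Write $\kappa=(w_{\mathcal D},\xi,u)$. The components of $\kappa$ whose entry in row $j$ of $M(q,\theta)$ is parametrized are denoted by $w_{\mathcal D}^{[j]}$, $\xi^{[j]}$ and $u^{[j]}$.

### 3.2 Signals as vectors

At a frequency $\omega$, factor the joint spectral density of $(w,x,\xi)$ as $F(\omega)F(\omega)^*$, and identify each scalar signal with its row of $F(\omega)$. Spectral lines, if present, are ignored. Let $\langle s\rangle$ denote the complex span of the components of a vector signal $s$. We use three standard facts.

- The spectrum $\Phi_s(\omega)$ is the Gram matrix of these components. It is positive definite exactly when they are linearly independent.
- A rational relation $A(q)s=0$, valid up to a signal of zero power, gives the vector relation $A(e^{\mathrm i\omega})s=0$ for almost all $\omega$. This is Parseval's relation, after clearing denominators.
- The residual $s^{\perp\chi}$ of $s$, after projection onto all time shifts of a signal $\chi$, is represented by the orthogonal projection of its components onto $\langle\chi\rangle^\perp$.

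This residual is the projection that is computed in [1, Section 6] and used in the proofs there.

## 4 Data-informativity conditions for a single module

The following objects are those of [1], where $\mathcal C$ is called $\mathcal D^c$.

**Definition 1.** Let $\mathcal C$, with $i\notin\mathcal C$, be a *disconnecting set*: every path from $w_i$ to another component of $w_{\mathcal D}^{[j]}$ contains a node of $w_{\mathcal C}$, possibly its end node. Let $w_{\mathcal T}$ consist of the components of $w_{\mathcal D}^{[j]}$ outside $w_{i\cup\mathcal C}$. Let $x_{\mathcal T^*}$ consist of the components of $x$ that have a path to $w_{\mathcal T}$ containing no node of $w_{\mathcal C}$. Put

$$
\chi=\begin{bmatrix}x_{\mathcal T^*}\\ u^{[j]}\end{bmatrix},\qquad
\eta^{[j]}=\begin{bmatrix}w_{i\cup\mathcal C}^{\perp\chi}\\ \xi^{[j]}\end{bmatrix}.
$$

Theorems 4 and 8 of [1] assert that the target is unique in the minimum of $V$ if $\Phi_{\eta^{[j]}}(\omega)\succ0$ for almost all $\omega$. They assume that row $j$ is parametrized independently of the other rows. They also assume that, within this row, the columns for $w_{i\cup\mathcal C}$ are parametrized independently of those for $w_{\mathcal T}$ (Theorem 4) or of all other columns (Theorem 8). Our result is the following.

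**Theorem 1.** *Consider (1)–(3) under (A1)–(A3), with any parametrization, and the signals of Definition 1. Suppose that one of the following holds on a set of frequencies of positive measure.*

*(a) $\Phi_{\eta^{[j]}}(\omega)\succ0$, and*

$$
\big\langle(\xi^{[j]})^{\perp\chi}\big\rangle\subseteq\big\langle\xi^{[j]}\big\rangle . \tag{4}
$$

*(b) The spectrum of $w_{i\cup\mathcal C}^{\perp(\chi,\,\xi^{[j]})}$ is positive definite.*

*Then every minimizer $\theta$ of $V$ satisfies $\bar G_{ji}(q,\theta)=\bar G^0_{ji}(q)$.*

**Proof.** See the Appendix. □

The two conditions relate to [1] as follows.

a. Condition (a) is the printed condition together with the compatibility condition (4). Section 6 shows that (4) cannot be dropped.

b. Condition (b) asks that $w_{i\cup\mathcal C}$ be excited by sources other than $\chi$ and $\xi^{[j]}$. This is how the spectrum condition is explained in the paragraph after [1, Theorem 8]. In this form no compatibility condition is needed.

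Condition (4) often holds automatically.

**Corollary 2.** *Under (A1)–(A3), the printed condition, $\Phi_{\eta^{[j]}}(\omega)\succ0$ for almost all $\omega$, suffices for the conclusion of Theorem 1 in each of these cases:*

1. *the open-loop situation;*
2. *the network situation with $\xi^{[j]}$ uncorrelated with $x_{\mathcal T^*}$, for instance with $\mathcal T=\emptyset$;*
3. *the network situation with $\xi^{[j]}$ a subvector of $e$ and the components of $e$ mutually uncorrelated.*

**Proof.** By (A3), $\xi$ is uncorrelated with $u$. In cases 1 and 2 it follows that $(\xi^{[j]})^{\perp\chi}=\xi^{[j]}$. In case 3 each component of $\xi^{[j]}$ either occurs in $\chi$ or is uncorrelated with it, so its residual is zero or itself. Hence (4) holds. □

Case 1 is [1, Theorem 4], without its assumptions on the parametrization. Case 2 includes both network examples of [1, Section 9].

## 5 Path-based interpretation

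Condition (b) can be checked on the graph.

**Proposition 3.** *In the network situation, let $x_{\mathcal X}$ be a subvector of $x$ that contains no component of $\chi$. Suppose that it has a positive definite spectrum for almost all $\omega$, and that it is uncorrelated with $\xi^{[j]}$ and with the rest of $x$. If the transfer matrix $K$ from $x_{\mathcal X}$ to $w_{i\cup\mathcal C}$ has full row rank, then (b) holds for almost all $\omega$. For freely varying link dynamics, this rank condition holds generically if there are $|\mathcal C|+1$ vertex disjoint paths from $x_{\mathcal X}$ to $w_{i\cup\mathcal C}$.*

**Proof.** Orthogonal projection onto $\langle x_{\mathcal X}\rangle$ annihilates $\chi$ and $\xi^{[j]}$, and maps $w_{i\cup\mathcal C}$ to $Kx_{\mathcal X}$. So for a row vector $\alpha$, the relation $\alpha w_{i\cup\mathcal C}\in\langle\chi,\xi^{[j]}\rangle$ implies $\alpha K(e^{\mathrm i\omega})=0$. For almost all $\omega$ this forces $\alpha=0$, which is (b).

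The last assertion is the known theorem that the generic rank of the transfer matrix from a set of external signals to a set of nodes equals the maximum number of vertex disjoint paths between them [11], [12], [9, Proposition 2]. □

The sources admitted in the path-based test [1, Proposition 9] are chosen to lie outside $\chi$ and not to contribute to $\xi^{[j]}$. For such sources, with mutually independent external signals, Proposition 3 shows that the test still guarantees generic uniqueness of the target, whether or not (4) holds.

## 6 A four-node counterexample

**Proposition 4.** *There are a network and a model set that satisfy (A1)–(A3) and all hypotheses of [1, Theorem 8], for which the minimizers of $V$ do not share the same target module.*

**Proof.** Let $e_1,\dots,e_4$ be independent white noises of unit variance, let $u=0$, and consider

$$
\begin{aligned}
w_1&=q^{-1}w_4+e_1,\\
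w_2&=q^{-1}w_1+q^{-1}w_3+e_2+q^{-1}e_1+q^{-2}e_4,\\
w_3&=q^{-1}w_4+e_3,\\
w_4&=e_4 .
\end{aligned}
$$

The network is acyclic and stable, its modules are strictly proper, and $H^0$ is monic, stable and stably invertible. The target is $G^0_{21}=q^{-1}$, which has no parallel path.

Node $w_4$ is unmeasured. The disturbances on the other three nodes are then correlated, so all three are predicted, as in [4]. Thus $\mathcal D=\{1,3\}$ and $y=(w_1,w_2,w_3)$. The innovation is

$$
\xi=(e_1+q^{-1}e_4,\ \ e_2,\ \ e_3+q^{-1}e_4),
$$

which is white with positive definite covariance. Take the model set

$$
w_1=\xi_1,\qquad w_3=\xi_3,\qquad
w_2=\theta_1q^{-1}w_1+\theta_2q^{-1}w_3+\xi_2+\theta_3q^{-1}\xi_1 ,
$$

with $\theta\in\mathbb R^3$. Its entries are parametrized independently, and $\theta=(1,1,1)$ gives the true system with $\bar G^0_{21}=G^0_{21}$. Assumptions (A1)–(A3) hold.

There is no path from $w_1$ to $w_3$, so we may take $\mathcal C=\emptyset$. Then $\mathcal T=\{3\}$, $\chi=(e_3,e_4)$ and $\xi^{[2]}=\xi_1$. Therefore

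$$
\eta^{[2]}=\begin{bmatrix}e_1\\ e_1+q^{-1}e_4\end{bmatrix},\qquad
\Phi_{\eta^{[2]}}(\omega)=\begin{bmatrix}1&1\\1&2\end{bmatrix}\succ0\quad\text{for all }\omega .
$$

However, $\varepsilon_1=w_1$, $\varepsilon_3=w_3$ and

$$
\varepsilon_2=e_2+(2-\theta_1-\theta_3)q^{-1}w_1+(1-\theta_2)q^{-1}w_3 .
$$

For every real $c$, the parameter $\theta=(1+c,\,1,\,1-c)$ gives $\varepsilon=\xi$ and so minimizes $V$. Its target module is $(1+c)q^{-1}$. □

The failure does not depend on the sparse noise model. If the model set is enlarged so that the whole second row of $\bar H$ is parametrized, then $\eta^{[2]}=(e_1,\xi_1,\xi_2,\xi_3)$ still has a positive definite spectrum, and the same minimizers remain.

The cause is that $w_1$ equals $\xi_1$. The vector $\eta^{[2]}$ hides this equality, because $\chi$ is removed from $w_1$ but not from $\xi_1$.

## 7 Discussion

**The gap in the original proof.** In [1, Appendix C] the term driven by $\xi^{[j]}$ is grouped with the term driven by $w_{i\cup\mathcal C}^{\perp\chi}$. This group is then treated as uncorrelated with the terms driven by $\chi$. That is justified when $\xi^{[j]}$ is uncorrelated with $\chi$, which is case 2 of Corollary 2. In general, a noise source in $x_{\mathcal T^*}$ can also enter the innovation, as $e_4$ does in Section 6.

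**What the count removes.** The proof in [1] rests on a representation $w_{\mathcal T}=T_sw_{\mathcal C}+R_sx_{\mathcal T^*}$. It is derived in Propositions 3 and 7 there by Gaussian elimination and a further block inversion. The present proof neither constructs nor uses this representation. From the network it needs only that rows of the invertible matrix $I-G^0$ are independent, so no submatrix has to be invertible.

Since nothing is substituted into the predictor, there is no reparametrization and no splitting of its error into uncorrelated parts. The independence assumptions on the parameters also disappear, because the true model makes the errors in all rows vanish simultaneously.

**What is borrowed.** The statement and Definition 1 come from [1]. Step 1 of the proof is the classical prediction error argument [5]. Projections of network signals are standard in Wiener filtering; see for example [13]. That one module is determined when its input is linearly independent of the other inputs is the principle of [9, Theorem 2].

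Rank bounds from disconnecting sets appear in [10], [12]. Reading ranks from the system equations rather than from the transfer matrix goes back at least to [11], and is used in [8]. It is also the idea behind the nullity theorem [14]. What is added here is the joint count of the model error equation and the network equations, together with the correction of the spectrum condition.

## 8 Conclusions

Single module data-informativity follows from counting linear relations at one frequency. Under the standard assumptions of the direct method, this proves the open-loop theorem of [1] in full and for any parametrization. The network theorem fails as printed. It holds when the compatibility condition (4) is added, or when the innovation and the excluded external signals are projected out jointly.

## Appendix. Proof of Theorem 1

Let $\theta$ minimize $V$, and write $\Delta M=M^0-M(q,\theta)=[\,\Delta\bar G\ \ \Delta\bar H\ \ \Delta\bar T\,]$.

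**Step 1: the minimizer gives a relation.** By (2) and (3),

$$
\varepsilon=\xi+d,\qquad d=\bar H^{-1}\Delta M\,\kappa .
$$

Both noise models are monic, so $\Delta\bar H$ is strictly proper. By (A3), $d(t)$ is therefore uncorrelated with $\xi(t)$, and

$$
V=\bar{\mathbb E}\,\xi^TQ\xi+\bar{\mathbb E}\,d^TQd .
$$

The true model has $d=0$. Hence at the minimizer $d$ has zero power, and so has $\bar Hd=\Delta M\kappa$. The entries of $\Delta M$ that are not parametrized vanish, so row $j$ of this relation involves only $w_{\mathcal D}^{[j]}$, $\xi^{[j]}$ and $u^{[j]}$.

Suppose that $\Delta\bar G_{ji}\not\equiv0$. A nonzero rational function has finitely many zeros and poles. We can thus fix a frequency at which (a) or (b) holds, (1) and $\Delta M\kappa=0$ hold as vector relations, $I-G^0$ is invertible, and $\Delta\bar G_{ji}\neq0$. Everything below is evaluated at this frequency. Put $S=\langle\chi,\xi^{[j]}\rangle$.

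**Step 2: the $|\mathcal C|+1$ components of $w_{i\cup\mathcal C}$ are independent modulo $S$.** This is exactly what (b) says. Under (a), suppose that $\alpha w_{i\cup\mathcal C}\in S$ for a row vector $\alpha$. Projecting onto $\langle\chi\rangle^\perp$ and using (4) gives $\alpha w_{i\cup\mathcal C}^{\perp\chi}\in\langle\xi^{[j]}\rangle$. The components of $\eta^{[j]}$ are independent, so $\alpha=0$.

**Step 3: the count.** Let $\mathcal N$ consist of $\mathcal T$ and all nodes that have a path to $w_{\mathcal T}$ containing no node of $w_{\mathcal C}$. By Definition 1, the sets $\{i\}$, $\mathcal C$ and $\mathcal N$ are disjoint. Every link into $w_{\mathcal N}$ starts in $w_{\mathcal N}$, $w_{\mathcal C}$ or $x_{\mathcal T^*}$. Hence row $j$ of $\Delta M\kappa=0$ and the rows $\mathcal N$ of (1) read

$$
\begin{bmatrix}
\Delta\bar G_{ji} & *\\[2pt]
0 & [I-G^0]_{\mathcal N,\ \mathcal C\cup\mathcal N}
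\end{bmatrix}
\begin{bmatrix}w_i\\ w_{\mathcal C\cup\mathcal N}\end{bmatrix}\equiv0 \pmod S ,
$$

where the value of $*$ is irrelevant.

The lower right block has rank $|\mathcal N|$, since it consists of $|\mathcal N|$ rows of an invertible matrix with only zero columns deleted. As $\Delta\bar G_{ji}\ne0$, the whole matrix has rank $|\mathcal N|+1$. It has $|\mathcal C|+|\mathcal N|+1$ columns, so the vectors on which it acts span at most $|\mathcal C|$ dimensions modulo $S$. This contradicts Step 2. Hence $\Delta\bar G_{ji}\equiv0$. □
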